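# The Price of Spare Latent States in Causal Reinforcement Learning: A Rank Law for Full-Rank POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Gasse, Grasset, Gaudron and Oudeyer learn a causal model of a POMDP by fitting one latent model both to the learner's own episodes and to the confounded log of an agent that sees the hidden state. Their guarantee asks for a large enough latent space, and does not say how much the log helps. We determine how the gain depends on the latent size. We assume that the law of the log is known exactly, and that it comes from a POMDP with $S$ states, $A$ actions, horizon at least 3, positive probabilities, and full-rank transition and observation matrices. The learner allows $S+k\le 2S$ latent states.

For almost every history-dependent agent, the log determines the first-step causal transition kernel up to a relative error of rank at most $k(A-1)$, and every small error of that rank occurs. Hence $\lceil (S-1)/(A-1)\rceil$ spare states remove all local constraints on this kernel, and one spare state does so when $A\ge S$.

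Suppose also that $k\ge1$ and that there are at most $SA$ observations. For large $n$ and up to a logarithmic factor, the minimax squared Hellinger risk from $n$ episodes of a fixed exploration policy is then of order $SA\min\{kA,S\}/n$, against $S^2A/n$ without the log. For a memoryless agent the order remains $S^2A/n$. It drops to $kSA/n$ if the learner's model of the agent is memoryless too.

## 1 Introduction

When we do not know how many hidden causes a system has, it is natural to allow a few more than seem necessary. For prediction this precaution is cheap. For causal inference it can be expensive, because the extra causes supply new explanations of what was observed, and these explanations may disagree about the effect of an action.

In reinforcement learning (RL), this issue arises in the method of Gasse et al. [1, 2]. A learner in a partially observable Markov decision process (POMDP) has a few episodes of its own, and a large log produced by a privileged agent that acts on the hidden state. It fits a single latent model to both. Proposition 1 of [1] requires at least as many latent states as the environment has. Corollary 1 of [1] argues that an infinite log improves generalization, because it confines the learner to a strict subset of its models. The authors also suggest that observing several agents would strengthen this effect.

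How small is this subset? How many interventions can any learner save by knowing it? Both answers depend on the number $k$ of *spare* states, meaning latent states beyond the $S$ that are needed to explain the log. We work with positive, full-rank POMDPs, an exactly known log, and $k\le S$. We make three contributions.

1. We prove an exact rank law (Theorem 1). For almost every history-dependent agent, each spare state adds $A-1$ to the rank of the error that the log leaves in the first-step causal kernel. The rank bound is global, and it is the only constraint near the kernel that generated the log.
2. We locate the latent size at which this constraint disappears, namely $k(A-1)\ge S-1$ (Corollary 1). Observing more agents, with action probabilities bounded away from zero, does not move the threshold. From there on, the log is asymptotically worth no more for evaluating a policy than knowing the initial and observation distributions (Corollary 2).
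3. For at most $SA$ observations and a fixed exploration policy, we find the large-sample minimax rate for learning the law of whole trajectories, up to a logarithmic factor (Theorem 2). This gives Corollary 1 of [1] a quantitative form that no estimator can improve, apart from that factor.

## 2 Background

### 2.1 Notation

We write $S=|\mathcal S|\ge2$, $A=|\mathcal A|\ge 2$ and $M=|\mathcal O|$ for the numbers of states, actions and observations. Distributions are column vectors, and stochastic matrices have unit column sums. The vector $e_s$ is a standard basis vector, $\mathbf 1$ is the all-ones vector, and $\|u\|_0$ counts the non-zero entries of $u$. The squared Hellinger distance is $\mathrm{Hel}^2(Q,Q')=\frac12\|\sqrt Q-\sqrt{Q'}\|_2^2$.

### 2.2 POMDPs with a privileged agent

An *environment* consists of an initial distribution $\mu$, an $M\times S$ observation matrix $E$, and $S\times S$ transition matrices $T=(T_a)_{a\in\mathcal A}$. A trajectory is $\tau=(o_0,a_0,\dots,o_H)$. A *decision history* is $h=(o_0,a_0,\dots,o_t)$ with $t\le H-1$.

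A *privileged agent* is a policy $\pi(a|h,s)$. It is *memoryless* if it depends on $s$ alone. Its *log* is the law of $\tau$ that it induces.

We fix a reference environment and agent, and assume the following throughout.

**Assumption.** All entries of $\mu$, $E$, $T_a$ and $\pi$ are positive, $E$ has rank $S$, each $T_a$ is invertible, and $H\ge3$.

### 2.3 The augmented model

As in [1], a model $q$ consists of an environment $(\mu',E',T')$ on a latent space $\mathcal Z$, together with a behaviour model $\pi'(a|h,z)$. Its entries and ranks are unrestricted. We write
$$|\mathcal Z|=N=S+k,\qquad 0\le k\le S,\qquad r=k(A-1).$$
We consider three families of models.

- $\mathcal Q_k$ contains all models with $N$ latent states.
- $\mathcal C_k\subseteq\mathcal Q_k$ contains those whose log equals the reference log. This is the restricted family in the proof of Corollary 1 of [1].
- $\mathcal C_k^{\rm ml}\subseteq \mathcal C_k$ contains those whose behaviour model is also memoryless.

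An environment *reproduces* a log if it generates that log with some behaviour model.

**Guiding example.** A machine has 31 hidden operating modes, a noisy gauge with 31 readings, and 4 controls. A technician who can see the mode has operated it for years, and all readings and controls were recorded. We want to run the machine from the gauge alone. The records are explained by 31 modes, but the machine might have a few more. What does it cost to allow for them?

## 3 The two regimes in matrix form

### 3.1 The interventional regime

The learner acts with a fixed policy $\pi_{\rm std}(a|h)>0$. Let $Q_q$ be the resulting trajectory law in the environment of $q$.

The probabilities $q(o_0,o_1|do(a_0=a))$ form the matrix $F_a=E'T'_a\operatorname{diag}(\mu')E'^\top$, with rows indexed by $o_1$. To compare models with different latent spaces, we express $F_a$ in the coordinates of the reference states.

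Fix a left inverse $E^+$ of $E$ with $\mathbf 1^\top E^+=\mathbf 1^\top$. One is obtained from any left inverse $E^-$ by adding $e_1(\mathbf 1^\top-\mathbf 1^\top E^-)$. The *first-step causal kernel* of $q$ is
$$\widetilde T_a(q)=E^+F_a(E^+)^\top\operatorname{diag}(\mu)^{-1},\qquad a\in\mathcal A. \tag{1}$$
It is a linear function of $Q_q$, and it equals $T$ for the reference environment. When $M=S$, it carries the same information as the matrices $F_a$. For $q\in\mathcal C_k$ it has unit column sums, because $E'\mu'=E\mu$.

We call any tuple $\widetilde T$ of $A$ square matrices of size $S$ with unit column sums a *kernel*. Its *relative error* is the $S\times SA$ matrix
$$\operatorname{Err}(\widetilde T)=\big[\,T_1^{-1}\widetilde T_1-I\ \big|\ \cdots\ \big|\ T_A^{-1}\widetilde T_A-I\,\big].$$
This map is an affine bijection from kernels to $S\times SA$ matrices with zero column sums.

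### 3.2 The observational regime

A *prefix* $g$ is either empty or a decision history followed by an action. It is *early* if it contains at most $H-1$ actions, so that $go$ is a decision history for each observation $o$.

Let $D_o$ be the diagonal matrix formed from row $o$ of $E$, so that $\sum_oD_o=I$. The forward recursion of the log is
$$\beta_\emptyset=\mu,\qquad \alpha_{go}=D_o\beta_g,\qquad \gamma_h^a(s)=\pi(a|h,s)\,\alpha_h(s),\qquad \beta_{ha}=T_a\gamma_h^a. \tag{2}$$
Primes denote the same objects for a model $q$. The history $go$ has probability $(E\beta_g)_o$. Therefore
$$q\in\mathcal C_k\iff E'\beta'_g=E\beta_g\ \text{ for every prefix } g. \tag{3}$$

For an early prefix $g$, the array $\Gamma_g=(\gamma^a_{go})_{o,a}$ belongs to the linear space
$$\mathcal W=\Big\{(x_o^a)_{o,a}:\ x_o^a\in\mathbb R^S,\ \text{and for some }\beta\in\mathbb R^S,\ \sum_ax_o^a=D_o\beta\text{ for all }o\Big\}.$$
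The vector $\beta$ is the sum of all the blocks of the array. This sum maps $\mathcal W$ onto $\mathbb R^S$, and $\dim\mathcal W=S+MS(A-1)$.

We call the agent *rich* if the arrays $\Gamma_g$ span $\mathcal W$. A memoryless agent is never rich, since its $\Gamma_g$ is a linear function of $\beta_g$.

**Proposition 1.** *For every environment satisfying the Assumption, Lebesgue-almost every privileged agent is rich.*

*Proof.* The entries of $\Gamma_g$ are polynomials in $\pi$, and richness is the non-vanishing of some minor. It therefore suffices to find one rich agent.

Let the agent act uniformly at times 0 and 1. There are $M^2A^2\ge\dim\mathcal W$ prefixes $g=(o_0,a_0,o_1,a_1)$, all of them early. Their vectors $\beta_g\propto T_{a_1}D_{o_1}T_{a_0}D_{o_0}\mu$ are positive. They span $\mathbb R^S$ as $o_1$ varies, because $E$ has rank $S$. By choosing the policy at time 2, we can place each $\Gamma_g$ independently anywhere in a relatively open subset of the fibre of $\mathcal W$ over $\beta_g$.

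Start with $S$ prefixes whose $\beta_g$ are independent. The span of their arrays maps onto $\mathbb R^S$. As long as this span is not $\mathcal W$, it does not contain the fibre over $0$, so it contains no open subset of any fibre. We can then enlarge it using one more prefix. ∎

## 4 The price of spare latent states

### 4.1 Problem statement

The learner knows the log exactly, and knows that the environment has at most $N$ states. Any member of $\mathcal C_k$ could then be the truth. It receives $n$ independent episodes from $Q_q$. For a family $\mathcal F$, its minimax risk is
$$\operatorname{Risk}_n(\mathcal F)=\inf_{\widehat Q}\ \sup_{q\in\mathcal F}\ \mathbb E_q\,\mathrm{Hel}^2(\widehat Q,Q_q).$$
The value of the log is the gap between $\operatorname{Risk}_n(\mathcal C_k)$ and $\operatorname{Risk}_n(\mathcal Q_k)$. Estimators may be randomized. Our lower bounds thus also hold for a finite sample from the log, which the learner could simulate.

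### 4.2 The rank law

**Theorem 1.** *Under the Assumption, the following hold.*

*(a) If the agent is rich, then every $q\in\mathcal C_k$ satisfies*
$$\operatorname{rank}\operatorname{Err}\big(\widetilde T(q)\big)\le k(A-1).$$

*(b) For every $\lambda>0$ there is a neighbourhood of $T$, independent of $H$, with the following property. Every kernel $\widetilde T$ in it with $\operatorname{rank}\operatorname{Err}(\widetilde T)\le k(A-1)$ is the first-step causal kernel of an environment with $S+k$ states. This one environment reproduces the log, in the reference environment, of every agent whose action probabilities are all at least $\lambda$.*

*Proof.* See Appendices A.1 and A.2. ∎

The idea behind (b) is to split a state into two copies that look the same but respond differently to the actions. At each history, the behaviour model chooses how the probability of each action is shared between the copies. These are $A$ numbers subject to one constraint, and they can cancel $A-1$ directions of error in the transition matrices. Part (a) says that no other use of spare states achieves a larger rank.

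**Corollary 1.** *Let the agent be rich, and put $\kappa=\min\{k(A-1),S-1\}$. Near $T$, the set $\{\widetilde T(q):q\in\mathcal C_k\}$ consists exactly of the kernels with $\operatorname{rank}\operatorname{Err}\le\kappa$, and has dimension*
$$\kappa\,(SA+S-1-\kappa).$$
*The set has non-empty interior among kernels if and only if $k(A-1)\ge S-1$. These statements remain true if the model must also reproduce the logs of any further agents whose action probabilities have a common positive lower bound.*

*Proof.* Matrices of size $S\times SA$ with zero column sums can be identified with $(S-1)\times SA$ matrices of the same rank. Those of rank at most $\kappa$ form an algebraic cone of the stated dimension, which is the whole space exactly when $\kappa=S-1$. Theorem 1(a) gives one inclusion globally. Theorem 1(b) gives the other near $T$, for all the agents at once. ∎

Above the threshold we also obtain a lower bound for policy evaluation, with an explicit constant. Fix a reward function and a policy that acts on observed histories, and let $V(q)$ be its expected return. Consider the $S$-state model in which $\mu$ and $E$ are known, the transition matrices are unknown, and there is no log. Let $\sigma^2$ be the Cramér–Rao bound for $V$ in this model, at $T$, for one episode of $\pi_{\rm std}$.

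**Corollary 2.** *If $k(A-1)\ge S-1$, then for every positive agent and every sequence of estimators $\widehat V_n$,*
$$\liminf_{n\to\infty}\ n\sup_{q\in\mathcal C_k}\mathbb E_q\big(\widehat V_n-V(q)\big)^2\ \ge\ \sigma^2.$$

*Proof.* Apply Lemma 2 of the appendix with $K=\mathbf 1^\perp$. For each small $\eta>0$, it gives a smooth family inside $\mathcal C_k$, indexed by all kernels $\widetilde T$ near $T$. Its trajectory laws are positive. Its Fisher information is non-singular, because $\widetilde T$ is a linear function of the law.

In such a family, the limit inferior of $n$ times the worst-case mean squared error is at least the Cramér–Rao bound $\sigma_\eta^2$ at $T$. This is the local asymptotic minimax theorem [3, Theorem 8.11]. The law and the return are polynomials in $(\widetilde T,\eta)$, and at $\eta=0$ they are those of $(\mu,E,\widetilde T)$. Hence $\sigma_\eta^2\to\sigma^2$ as $\eta\to0$. ∎

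**Guiding example.** The transition matrices of our machine have 3720 free parameters. Suppose that the technician is rich. With 32 latent states, the kernels near $T$ that agree with the records form a set of dimension 453. With 36 latent states the dimension is 2085, and with 41 it is the full 3720. If the machine had 31 controls, then 32 latent states would already leave every parameter locally free.

### 4.3 Theoretical guarantees for learning

Theorem 1 concerns the first step. To learn whole trajectories we need to control the whole latent model. Let $J=[\,I\ |\ 0\,]$ have size $S\times N$.

**Proposition 2.** *Suppose that one of the following holds.*

- *The agent is rich, $k<S$, $q\in\mathcal C_k$ and $w=k(A+1)$.*
- *The agent is memoryless, $q\in\mathcal C_k^{\rm ml}$ and $w=2k$.*

*Then, after relabelling the latent states of $q$, the matrices $E'-EJ$ and $T'_a-J^\top T_aJ$ all have rank at most $9w$.*

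*Proof.* See Appendix A.3. ∎

The interventions therefore only have to find a low-rank correction to a known model. The next theorem shows that this count gives the right rate.

**Theorem 2.** *Suppose that the Assumption holds, that $M\le SA$, and that $1\le k\le S$. Let $\mathcal F$ and $d$ be given by any row of this table.*

| Row | Observed agent | Behaviour model | $\mathcal F$ | $d$ |
|---|---|---|---|---|
| 1 | rich | history-dependent | $\mathcal C_k$ | $SA\min\{kA,S\}$ |
| 2 | memoryless | history-dependent | $\mathcal C_k$ | $S^2A$ |
| 3 | memoryless | memoryless | $\mathcal C_k^{\rm ml}$ | $kSA$ |
| 4 | log not used | not used | $\mathcal Q_k$ | $S^2A$ |

*Then, for an absolute constant $C$,*
$$\liminf_{n\to\infty}n\operatorname{Risk}_n(\mathcal F)\ge\frac d{512},\qquad\text{and}\qquad \operatorname{Risk}_n(\mathcal F)\le\frac{Cd\log(nHSA)}n\quad\text{for all }n\ge1 .$$
*The upper bound is attained by maximizing the likelihood of the interventional episodes over $\mathcal F$. The lower bound in row 1 holds for every positive agent, rich or not.*

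*Proof.* See Appendices A.4 and A.5. ∎

Both bounds hold for each reference environment separately. Up to the logarithm, a rich log multiplies the risk by $\min\{1,kA/S\}$, and no positive agent gives a better factor. Rows 2 and 3 use the same log, so the gap between them is due only to the history-dependent behaviour model allowed in [1].

**Guiding example.** Suppose now that the technician looks only at the current mode, while our model allows the technician to use the history too. The construction for row 2 needs no spare state. Even with exactly 31 latent states, at least 2790 of the 3720 transition parameters remain locally free.

## 5 Related work

The closest work is that of Gasse et al. [1, 2], from which we take the model and the family $\mathcal C_k$. Theorem 1 of [1] gives inequalities in the style of Manski [4] and of Zhang and Bareinboim [5]. These do not depend on the latent size, and [1] gives no rate. For a single decision, Ilse et al. [6] show that one confounder with values in the action space can represent both regimes. Our construction also uses extra latent values to reconcile the regimes, within a time-homogeneous POMDP and with an exact count of the states needed.

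A second line of work identifies causal effects from proxies [7, 8], and extends this to confounded POMDPs [9, 10]. In [9, 10] the agent depends only on the hidden state, and certain observable matrices must have rank equal to the number of hidden states. This leaves no spare states. The functionals in our Lemma 1 resemble the bridge functions of that literature. Vlassis et al. [11] study the bias of proximal methods when the confounder has too many levels. Zjawin et al. [12] derive rank constraints on observed distributions from bounds on latent cardinality. Our rank constraint instead concerns the error left in an interventional distribution.

Uniqueness of minimal latent models is classically proved through Kruskal's theorem [13, 14]. Lovitz and Petrov [15] give conditions under which a non-minimal tensor decomposition shares terms with a minimal one. Step 2 in Appendix A.3 is an elementary statement of that kind, in a form that tolerates a low-rank defect. Pham et al. [16] study latent recovery in over-specified hidden Markov models.

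In exponential families, Chen [17] shows that a massive auxiliary sample leaves only the unidentified directions to be learned from the target sample. He also notes that an unnecessarily flexible selection model destroys the gain, as happens between our rows 2 and 3. Our statistical tools are standard: Assouad's lemma [18], and bracketing bounds for maximum likelihood [19], which are used for POMDPs in [20].

## 6 Discussions

In the setting studied here, the latent size controls both the validity and the benefit of deconfounding. Each spare state widens the class of environments that the learner covers, and it removes $A-1$ from the number of directions in which a rich log constrains the first-step kernel. With many actions, very little slack can be afforded.

The results have several limits.

- The full-rank assumption excludes the door and tiger problems of [1].
- Theorem 1(b) is local. The log, and further agents, may still exclude distant models, which can help when $n$ is small.
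- The lower bounds are asymptotic and concern the worst case over the family, not the reference environment alone. The exploration policy is fixed, and a logarithmic gap remains.
- The upper bound concerns the estimator that matches the log exactly, which is the idealization used in the proof of Corollary 1 of [1]. We do not analyse the joint likelihood on a finite log.

A natural next step is to find how large a finite log must be for the rates of Theorem 2 to hold. Another is to find the rank law when there are fewer observations than states.

## A Appendix

### A.1 Proof of Theorem 1(a)

For $q\in\mathcal C_k$, define the $S\times N$ matrices
$$X=E^+E',\qquad B_a=T_a^{-1}XT'_a .$$
All of them have unit column sums. By (2) and (3), for every prefix $g$ and decision history $h$,
$$X\beta'_g=\beta_g,\qquad B_a\gamma'^a_h=\gamma^a_h. \tag{4}$$

**Lemma 1.** *Let the agent be rich, $k<S$ and $q\in\mathcal C_k$. Then $X$ and each $B_a$ have rank $S$. Moreover, there is a subspace $\Lambda\subseteq\mathbb R^S$ of codimension at most $r$ such that*
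$$\ell^\top B_aD'_o\beta'_g=\ell^\top D_o\beta_g \tag{5}$$
*for all $\ell\in\Lambda$, all $a$ and $o$, and all early prefixes $g$.*

*Proof.* The space $\mathcal W$ maps onto $\mathbb R^S$ both by summing its blocks and by selecting any one block. By richness, the $\beta_g$ with $g$ early span $\mathbb R^S$, and so do the $\gamma_h^a$ for each $a$. The rank claims now follow from (4). In particular, $\dim\ker X=k$.

The range of each $B_a^\top$ has codimension $k$ in $\mathbb R^N$. The intersection $\Phi$ of these ranges thus has dimension at least $N-kA=S-r$.

Take $\phi\in\Phi$, and write $\phi=B_a^\top\ell_a$ for each $a$. Since $D'_o\beta'_g=\sum_a\gamma'^a_{go}$, equation (4) gives
$$\phi^\top D'_o\beta'_g=\sum_a\ell_a^\top\gamma^a_{go}\qquad\text{for all }o\text{ and all early }g. \tag{6}$$

We claim that the $\ell_a$ are all equal. Otherwise there are actions $a,b$ and a vector $v$ with $(\ell_a-\ell_b)^\top v=1$. Given any $y\in\mathbb R^M$, form the array with $x_o^a=y_ov$, $x_o^b=-y_ov$, and all other blocks zero. It lies in $\mathcal W$, so by richness it equals some combination $\sum_gc_g\Gamma_g$.

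Summing the blocks gives $\sum_gc_g\beta_g=0$. Hence $\xi=\sum_gc_g\beta'_g$ lies in $\ker X$. Taking the same combination of (6) gives $\phi^\top D'_o\xi=y_o$ for every $o$. So the linear map $\xi\mapsto(\phi^\top D'_o\xi)_o$ sends $\ker X$ onto $\mathbb R^M$. This is impossible, since $k<S\le M$, and the claim follows.

Put $\Lambda=\{\ell:B_1^\top\ell\in\Phi\}$, which has the same dimension as $\Phi$. For $\ell\in\Lambda$ and $\phi=B_1^\top\ell$, the claim gives $\ell_a=\ell$ for all $a$. Equation (6) then becomes (5). ∎

Theorem 1(a) is trivial if $r\ge S$. Otherwise $k<S$, and Lemma 1 applies. Taking $g=\emptyset$ in (5), for all $o$ at once, gives
$$\ell^\top B_a\operatorname{diag}(\mu')E'^\top=\ell^\top\operatorname{diag}(\mu)E^\top .$$
Multiply on the right by $(E^+)^\top\operatorname{diag}(\mu)^{-1}$. By (1), the result is $\ell^\top T_a^{-1}\widetilde T_a(q)=\ell^\top$ for every $a$. Thus $\Lambda$ lies in the left kernel of $\operatorname{Err}(\widetilde T(q))$, whose rank is therefore at most $r$. ∎

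### A.2 Proof of Theorem 1(b)

**Split environments.** Replace each state $s\le k$ by two copies $s^+$ and $s^-$. Let $R$ be the $N\times S$ matrix with $Re_s=\frac12(e_{s^+}+e_{s^-})$ for $s\le k$, and $Re_s=e_s$ otherwise. Given stochastic $S\times N$ matrices $G_a$, set
$$\mu'=R\mu,\qquad T'_a=RG_a,$$
and give each latent state the observation distribution of the state it comes from. Then
$$E'R=E,\qquad D'_oR=RD_o,\qquad \operatorname{diag}(\mu')E'^\top=R\operatorname{diag}(\mu)E^\top .$$
By (1), the first-step causal kernel of this environment is $(G_aR)_a$.

The environment reproduces a given log if, for each decision history $h$, there are non-negative vectors $\gamma'^a_h\in\mathbb R^N$ with
$$\sum_a\gamma'^a_h=R\alpha_h,\qquad G_a\gamma'^a_h=T_a\gamma^a_h. \tag{7}$$
Indeed, take $\pi'(a|h,z)=\gamma'^a_h(z)/(R\alpha_h)(z)$. Induction in (2) gives $\beta'_g=R\beta_g$ and $\alpha'_h=R\alpha_h$, so (3) holds.

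**Lemma 2.** *Fix $\lambda>0$ and a sufficiently small $\eta>0$. There is a neighbourhood of $T$, independent of $H$, such that the following holds for every subspace $K\subseteq\mathbf 1^\perp$ of dimension at most $r$. Each kernel $\widetilde T$ in the neighbourhood is the first-step causal kernel of a split environment with these properties.*

*(i) Its entries are positive, and are polynomials in $(\widetilde T,\eta)$. At $\eta=0$ it has the same interventional laws as $(\mu,E,\widetilde T)$.*

*(ii) With $\Delta_a=\widetilde T_a^{-1}T_a-I$, it reproduces the log of every agent with $\pi\ge\lambda$ for which*
$$\sum_a\Delta_a\gamma_h^a\in K\qquad\text{for all decision histories }h. \tag{8}$$

*Proof.* There are $r$ pairs $(a,s)$ with $a<A$ and $s\le k$. Assign to them vectors $v_{a,s}$ that form an orthonormal basis of $K$, padded with zero vectors. Put $v_{A,s}=0$. Define
$$G_ae_s=\widetilde T_ae_s\quad(s>k),\qquad G_ae_{s^\pm}=\widetilde T_a(e_s\pm\eta\,v_{a,s})\quad(s\le k).$$
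Then $G_aR=\widetilde T_a$, and $G_a$ has unit column sums.

Let $p_{\min}$ be the smallest entry of $\mu$, $E$ and $T$. The entries of $G_a$ are positive when $\eta\le p_{\min}/(4\sqrt S)$ and $\widetilde T$ is entrywise within $p_{\min}/2$ of $T$. At $\eta=0$ the two copies of each state behave identically. This proves (i).

For (ii), fix $h$ and define
$$x_{a,s}=\frac1\eta\Big\langle v_{a,s},\sum_b\Delta_b\gamma_h^b\Big\rangle\quad(a<A),\qquad x_{A,s}=-\sum_{a<A}x_{a,s}.$$
By (8), we have $\eta\sum_{a,s}x_{a,s}v_{a,s}=\sum_a\Delta_a\gamma_h^a$. Now set
$$\gamma'^a_h=R\Big((I+\Delta_a)\gamma^a_h-\eta\sum_{s\le k}x_{a,s}v_{a,s}\Big)+\frac12\sum_{s\le k}x_{a,s}(e_{s^+}-e_{s^-}).$$
Summing over $a$ gives $R\alpha_h$. Since $G_a(e_{s^+}-e_{s^-})=2\eta\widetilde T_av_{a,s}$, we also have
$$G_a\gamma'^a_h=\widetilde T_a(I+\Delta_a)\gamma_h^a=T_a\gamma^a_h .$$
So both equations in (7) hold.

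It remains to check non-negativity. By (2), every entry of $\beta_g$ is at least $p_{\min}\|\beta_g\|_1$. Hence every entry of $\alpha_h$ is at least $p_{\min}^2\|\alpha_h\|_1$, and every entry of $R\gamma_h^a$ is at least $\frac12\lambda p_{\min}^2\|\alpha_h\|_1$. On the other hand,
$$\|\gamma'^a_h-R\gamma^a_h\|_\infty\le C'\max_b\|\Delta_b\|\,\|\alpha_h\|_1,$$
where $C'$ depends only on $S$, $A$ and $\eta$. Since $\Delta_b\to0$ as $\widetilde T\to T$, all the $\gamma'^a_h$ are positive in a neighbourhood of $T$ that does not depend on $h$, $H$, $K$ or the agent. ∎

To prove Theorem 1(b), let $K$ be the column space of $\operatorname{Err}(\widetilde T)$. It lies in $\mathbf 1^\perp$ and has dimension at most $r$. Since
$$\Delta_a=-(T_a^{-1}\widetilde T_a-I)\,\widetilde T_a^{-1}T_a,$$
the range of each $\Delta_a$ lies in $K$. So (8) holds for every agent, and Lemma 2 applies. ∎

### A.3 Proof of Proposition 2

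In both cases, the $\beta_g$ with $g$ early span $\mathbb R^S$. For a rich agent this was shown in Lemma 1. For a memoryless agent, write $\Pi_a=\operatorname{diag}(\pi(a|\cdot))$. The vectors $\beta_{oa}=T_a\Pi_aD_o\mu$ then span $\mathbb R^S$ as $o$ varies.

Choose $S$ early prefixes whose $\beta_g$ form a basis. Define the $N\times S$ matrix $Y$ by $Y\beta_g=\beta'_g$ on this basis. By (3), $E'Y=E$ and $XY=I$.

For $u\in\mathbb R^S$, the coefficients $c=(E^+)^\top u$ satisfy
$$\sum_oc_oD_o=\operatorname{diag}(u),\qquad \sum_oc_oD'_o=\operatorname{diag}(X^\top u). \tag{9}$$
We will also use the following fact. Multiplying on the right by $Y$, or on the left by an $S\times N$ matrix of rank $S$, lowers a rank by at most $k$.

**Step 1: two rank bounds.** We show that
$$\|X^\top u\|_0\le\|u\|_0+w\quad\text{for all }u,\qquad\quad \operatorname{rank}(B_a-X)\le w-k\quad\text{for all }a. \tag{10}$$

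*Rich case.* Here $w=r+2k$. By (5), $\ell^\top B_aD'_oY=\ell^\top D_o$ for all $\ell\in\Lambda$. By (9), the matrix $B_a\operatorname{diag}(X^\top u)Y-\operatorname{diag}(u)$ therefore has rank at most $r$. This gives the first bound. Summing over $o$ instead shows that $(B_a-X)Y=B_aY-I$ has rank at most $r$. This gives the second.

*Memoryless case.* Here $w=2k$. Write $\Pi'_a=\operatorname{diag}(\pi'(a|\cdot))$. By (4), $B_a\Pi'_aD'_oY=\Pi_aD_o$, so by (9),
$$B_a\Pi'_a\operatorname{diag}(X^\top u)Y=\Pi_a\operatorname{diag}(u). \tag{11}$$
Taking $u=\mathbf 1$ gives $B_a\Pi'_aY=\Pi_a$. Hence $B_a\Pi'_a$ and $\Pi'_aY$ have rank $S$, and (11) gives the first bound.

Multiplying (11) on the left by $\mathbf 1^\top$ gives $u^\top X\Pi'_aY=u^\top\Pi_a$ for all $u$. So $X\Pi'_aY=\Pi_a=B_a\Pi'_aY$. Thus $B_a-X$ vanishes on a subspace of dimension $S$, which gives the second bound.

**Step 2: most columns of $X$ are basis vectors.** For $U\subseteq\mathcal S$, choose $u$ in general position among the vectors supported on $U$. Then $\|X^\top u\|_0$ is the number of columns of $X$ whose support meets $U$.

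Each column of $X$ sums to one. It is therefore either a standard basis vector, or has at least two non-zero entries. Let $m$ count the columns of the second kind. A uniformly random $U$ meets a column of the first kind with probability $1/2$, and one of the second kind with probability at least $3/4$. Averaging the first bound in (10) over $U$ gives
$$\frac N2+\frac m4\le\frac S2+w,\qquad\text{that is,}\qquad m\le4w-2k .$$
Since $X$ has rank $S$, at least $S-m$ distinct basis vectors occur among its columns. After relabelling the latent states, $X-J$ has at most $m+k\le4w$ non-zero columns.

**Step 3: conclusion.** The matrix $E'-EX$ vanishes on the range of $Y$, so it has rank at most $k$. Hence $E'-EJ$ has rank at most $k+4w\le 9w$. Finally,
$$T'_a-J^\top T_aJ=(I-J^\top J)T'_a+J^\top\big[(J-X)T'_a+T_a(B_a-X)+T_a(X-J)\big],$$
which has rank at most $k+4w+(w-k)+4w=9w$. ∎

### A.4 Proof of the upper bound in Theorem 2

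**A finite partition.** Put $\rho=\min\{9w,N\}$ when Proposition 2 applies, and $\rho=N$ otherwise. In every row, $\rho SA\le18d$. Let $L=\max\{M,N\}$.

Relabelling latent states does not change $Q_q$. We may therefore assume that $E'-EJ$ and all the $T'_a-J^\top T_aJ$ have rank at most $\rho$. Their entries lie in $[-1,1]$. Each of them factors as $U_1U_2$, where $U_1$ has $\rho$ columns that are orthonormal or zero, and the entries of $U_2$ are at most $\sqrt L$ in absolute value. Together with $\mu'$, these factors involve at most
$$N+\rho(M+N)+2\rho NA\le7\rho SA$$
real numbers.

Let $\zeta=1/(8HLn^2)$. Fix one factorization for each model, and round its numbers to a grid of mesh $\zeta/(2\rho\sqrt L)$. This partitions $\mathcal F$ into $\mathcal N$ cells, where $\log\mathcal N\le C_0\,d\log(nHSA)$ for an absolute constant $C_0$. Within a cell, the entries of $(\mu',E',T')$ vary by at most $\zeta$.

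For each cell, choose a member and add $\zeta$ to every entry of its environment. Let $\overline Q(\tau)$ be the formula for the trajectory probability, evaluated at these unnormalized parameters. Then $\overline Q\ge Q_q$ for every $q$ in the cell. A trajectory involves $2H+2$ environment factors, so
$$\sum_\tau\overline Q(\tau)\le(1+\zeta L)^{2H+2}\le1+n^{-2}.$$

**The likelihood maximizer.** A maximizer $\hat q$ exists, because $\mathcal F$ is compact. Let $Q^\star$ be the true law. Consider a cell that contains some $q$ with $\mathrm{Hel}^2(Q_q,Q^\star)\ge x$. Using $\sqrt{\overline Q}\le\sqrt{Q_q}+\sqrt{\overline Q-Q_q}$ and the Cauchy–Schwarz inequality, we get
$$\sum_\tau\sqrt{\overline Q(\tau)Q^\star(\tau)}\le1-x+\frac1n .$$
If $\hat q$ lies in this cell, then $\prod_{i\le n}\sqrt{\overline Q(\tau_i)/Q^\star(\tau_i)}\ge1$. By Markov's inequality, this event has probability at most $(1-x+1/n)^n\le e^{1-nx}$. A union bound gives
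$$\Pr\big(\mathrm{Hel}^2(Q_{\hat q},Q^\star)\ge x\big)\le\min\{1,\ \mathcal Ne^{1-nx}\}.$$
Integrating over $x$ bounds the risk by $(\log\mathcal N+2)/n$. ∎

### A.5 Proof of the lower bound in Theorem 2

**Lemma 3.** *Suppose that $\mathcal F$ contains models $q_\theta$, for $\theta$ near $0\in\mathbb R^m$, whose environments have positive entries that are smooth in $\theta$. If $\theta\mapsto\widetilde T(q_\theta)$ has an injective differential at $0$, then $\liminf_nn\operatorname{Risk}_n(\mathcal F)\ge m/128$.*

*Proof.* Write $Q_\theta$ for $Q_{q_\theta}$. It is positive, and $\widetilde T(q_\theta)$ is a linear function of it. So $\theta\mapsto\sqrt{Q_\theta}$ is smooth, with an injective differential at $0$. After a linear change of parameter,
$$\|\sqrt{Q_\theta}-\sqrt{Q_{\theta'}}\|_2=(1+o(1))\,\|\theta-\theta'\|_2\qquad\text{uniformly as }\theta,\theta'\to0 .$$

Restrict $\theta$ to the cube $\{0,1/(2\sqrt n)\}^m$. Adjacent vertices have $\mathrm{Hel}^2=(1+o(1))/(8n)$. The total variation distance between their $n$-fold products is thus at most $\sqrt{1-e^{-1/4}}+o(1)$, which is below $1/2$ for large $n$. Under this condition, Assouad's lemma [18, Theorem 2.12] says that every estimator of the vertex has worst-case expected Hamming error at least $m/4$.

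Given $\widehat Q$, let $\hat\theta$ be the vertex whose law is closest to it in Hellinger distance. By the triangle inequality,
$$\mathrm{Hel}^2(\widehat Q,Q_\theta)\ge\frac14\mathrm{Hel}^2(Q_{\hat\theta},Q_\theta)=\frac{1+o(1)}{32n}\,\|\hat\theta-\theta\|_0 .$$
Taking expectations proves the lemma. ∎

It remains to give, for each row of the table, such a family with $m\ge d/4$.

**Rows 1, 2 and 4.** We use Lemma 2 with $\lambda=\min\pi$ and $\widetilde T_a=T_a(I+\Delta_a)^{-1}$. The tuple $(\Delta_a)$ ranges over a neighbourhood of $0$ in a linear space of matrices with zero column sums. The differential at $0$ is $(\Delta_a)\mapsto(-T_a\Delta_a)$, which is injective.

- *Row 1.* Fix $K\subseteq\mathbf 1^\perp$ of dimension $\kappa=\min\{k(A-1),S-1\}$, and allow all $\Delta_a$ with range in $K$. Condition (8) holds for every agent. Here $m=\kappa SA\ge d/2$.
- *Row 2.* Take $K=\{0\}$. Since $\gamma^a_h=\Pi_a\alpha_h$, condition (8) holds whenever $\sum_a\Delta_a\Pi_a=0$. Choose $\Delta_1,\dots,\Delta_{A-1}$ freely and solve for $\Delta_A$, which then also has zero column sums. Here $m=S(S-1)(A-1)\ge d/4$.
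- *Row 4.* No log has to be reproduced, so all $\Delta_a$ are allowed. Here $m=S(S-1)A\ge d/2$.

**Row 3.** We use a split environment with a memoryless behaviour model. For $s\le k$, put
$$b_{a,s}=\tfrac12\big(\mathbb 1[a=1]-\pi(1|s)\big).$$
Then $0<|b_{a,s}|<1$ and $\sum_a\pi(a|s)\,b_{a,s}=0$. For small vectors $\theta_{a,s}\in\mathbf 1^\perp$, define
$$\pi'(a|s^\pm)=\pi(a|s)(1\pm b_{a,s}),\qquad G_ae_{s^\pm}=T_ae_s+\Big(1\mp\frac1{b_{a,s}}\Big)\theta_{a,s}.$$
For $s>k$, keep $\pi'(a|s)=\pi(a|s)$ and $G_ae_s=T_ae_s$.

The identity $(1+b)(1-1/b)+(1-b)(1+1/b)=0$ gives $G_a\Pi'_aR=T_a\Pi_a$. So (7) holds with $\gamma'^a_h=\Pi'_aR\alpha_h$, and the model lies in $\mathcal C_k^{\rm ml}$.

For $s\le k$, column $s$ of its first-step causal kernel is $G_aRe_s=T_ae_s+\theta_{a,s}$. The differential is therefore injective, and $m=kA(S-1)\ge d/2$. ∎
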